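# Color Refinement and Deterministic Passes over Dynamic Multigraph Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The densest subgraph algorithm of Bahmani, Kumar, and Vassilvitskii spends each pass counting the degrees of nodes into a known set. We ask whether a pass can be put to better use. Our setting is deterministic algorithms on multigraph streams with deletions, where multiplicities and stream length are polynomial in the number $n$ of nodes.

For every graph parameter that is uniformly continuous in edit distance, and every constant $p$, we identify an error threshold determined by $p$ rounds of color refinement. Any larger constant additive error is achieved by $p$ passes of degree counting in $O(n\log n)$ bits. Any smaller one requires $\Omega(n^2/\log^2 n)$ bits.

The lower bound extends to polynomially many passes. In the same setting, computing the maximum density or the maximum flow value exactly takes $\Omega(n^2/(p^{12}\log^2 n))$ bits. With $n^{3/2}$ bits and $n^{-1/48}\le\epsilon\le 1/2$, approximating the maximum density within $1+\epsilon$ takes $\Theta(\epsilon^{-1}\log n)$ passes.

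## 1. INTRODUCTION

The densest subgraph problem asks for a set of nodes with as many induced edges per node as possible. Flows [14] and linear programs [9] solve it exactly. For graphs that do not fit in memory, Bahmani, Kumar, and Vassilvitskii [7] gave up exactness and obtained a $(2+2\epsilon)$-approximation in $O(\log_{1+\epsilon}n)$ passes. Their algorithm keeps a degree counter for each node and repeatedly discards the nodes of low degree. It is deterministic, accepts weights, and is unaffected by edge deletions.

That work raises two questions. Was it necessary to give up the exact answer? And is counting degrees merely a convenient way to use a pass, or the only way?

Iterated degree counting is known as *color refinement*. One groups the nodes by degree, regroups them by their degrees into these groups, and continues. We show that graphs which look alike after $p$ such rounds have approximate blow-ups that look alike to any given deterministic $p$-pass algorithm with sufficiently subquadratic memory. This answers both questions in the model below.

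### 1.1 Dynamic streams

A dynamic stream [1] is a sequence of edge insertions and deletions in which no multiplicity ever becomes negative. The input is the multigraph left at the end. We restrict only the number of passes and the number of bits carried from one update to the next.

All our lower bounds concern deterministic algorithms, and the hard streams use deletions and polynomially large multiplicities. We do not prove them for simple graphs or for insertion-only streams. Determinism is essential to the approximation bounds, since random sampling approximates the maximum density in one pass [12, 21].

### 1.2 Our contributions

*(1) A characterization.* For every parameter that is uniformly continuous in edit distance, and every constant $p$, we determine the infimum of the additive errors attainable in $p$ passes and $o(n^2/\log^2n)$ bits (Theorem 12). Degree counting approaches this error with the same number of passes and $O(n\log n)$ bits.

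*(2) Polynomially many passes for exact answers.* With $n\cdot\mathrm{polylog}\,n$ bits, exact densest subgraph and exact maximum flow need $n^{1/12-o(1)}$ passes. With $n^{2-\delta}$ bits they still need $n^{\Omega(\delta)}$ passes (Corollary 15).

*(3) The cost of accuracy.* With $n^{3/2}$ bits and $n^{-1/48}\le\epsilon\le1/2$, a $(1+\epsilon)$-approximation of the maximum density takes $\Theta(\epsilon^{-1}\log n)$ passes (Theorem 8 and Corollary 15).

All three lower bounds follow from one indistinguishability statement, Theorem 11.

## 2. RELATED WORK

Bahmani, Goel, and Munagala [6] improved the ratio of [7] to $1+\epsilon$, using $O(\epsilon^{-2}\log n)$ MapReduce rounds. Boob, Sawlani, and Wang [8] obtained an iteration count nearly linear in $1/\epsilon$, at the price of a factor of the maximum degree. Harb, Quanrud, and Chekuri [16] applied accelerated gradient descent to node loads. Section 4.2 builds on that idea.

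**Pass lower bounds.** Assadi, Chen, and Khanna [4] proved a polynomial pass lower bound for minimum $s$–$t$ cut with exponentially large capacities. Assadi et al. [5] proved one for $k$-cores. For flow problems with polynomial capacities and near-linear memory, the strongest bound we know is $\Omega(\log n/\log\log n)$ passes [15]. These results cover randomized algorithms without deletions, so they are incomparable to ours. Rounds of deterministic linear queries were studied in [3].

**Streams and sketches.** Ganguly [13] and Li, Nguyen, and Woodruff [20] converted algorithms for very long dynamic streams into linear sketches, and Ai et al. [2] treated multiple passes. Kallaugher and Price [19] showed that restrictions on the stream can break this equivalence. Lemma 10 is a conversion of this kind, which we prove in the form we need. It borrows the use of many random blocks from Hosseini, Lovett, and Yaroslavtsev [17], and an entropy argument for random sums in the style of Kaimanovich and Vershik [18].

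**Color refinement.** Color refinement is also called the one-dimensional Weisfeiler–Leman algorithm. It distinguishes two graphs exactly when their homomorphism counts from some tree differ; see [11].

## 3. PRELIMINARIES

Let $V$ be a set of $n$ nodes, with $n$ large. Let $E$ be the set of all $m=\binom n2$ pairs, and let $W=n^3$. A *graph* is a vector $y\in\{0,\dots,W\}^E$. Streams have length at most $n^{C_0}$, for a sufficiently large absolute constant $C_0$.

An algorithm has $s\ge\log n$ bits of memory. Its next state is an arbitrary function of its state, the pass number, and the current update. Its output is a function of its final state.

Write $y(S)$ for the total weight of the pairs inside $S\subseteq V$, and let $\rho^*(y)=\max_{S\ne\emptyset}y(S)/|S|$. An *$\alpha$-approximation* is a number in $[\rho^*,\alpha\rho^*]$. Lower bounds for the value also apply to finding a set, up to the one pass and $O(\log n)$ bits needed to measure its density.

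DEFINITION 1 (TEMPLATE). *A template $H=(I,\pi,K)$ consists of a finite set $I$ of types, a positive probability vector $\pi$ on $I$, and a symmetric function $K:I^2\to[0,1]$. A graph $y$ is identified with the template that has $I=V$, uniform $\pi$, and $K=y/W$ with zero diagonal.*

DEFINITION 2 (COLORS). *Fix $\eta\ge0$. All types have the same color $c_0$. The color $c_{t+1}(a)$ consists of $c_t(a)$ and the table that lists, for each value $C$ taken by $c_t$, the number*
$$\mathbb E_{b\sim\pi}[K(a,b)\mid c_t(b)=C],$$
*rounded down to a multiple of $\eta$ (unrounded if $\eta=0$). Two templates are $(p,\eta)$-equivalent if $c_p$ has the same distribution in both.*

The *edit distance* between $H$ and $H'$ is the minimum of $\mathbb E|K(a,b)-K'(a',b')|$ over couplings of $\pi$ and $\pi'$. Here $(a,a')$ and $(b,b')$ are independent draws from the coupling.

DEFINITION 3 (STABLE PARAMETER). *A real function $\phi$ on templates is stable if it is uniformly continuous in edit distance. Its $p$-round threshold is*
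$$\epsilon_p(\phi)=\tfrac12\inf_{\eta>0}\ \sup\{|\phi(H)-\phi(H')| : H,H'\text{ are }(p,\eta)\text{-equivalent}\}.$$

Examples are the normalized maximum density $\rho^*/(nW)$, the normalized maximum cut, and the homomorphism density of any fixed graph.

We use two known tools.

LEMMA 4 (Cohen et al. [10, Lemma 1]). *Let $N$ be a real matrix with $d$ columns, and let $\lambda>0$. There is a diagonal matrix $\Omega$ with diagonal entries in $[0,1]$, at most $d/\lambda$ of them different from $1$, such that the orthogonal projector onto the column space of $\Omega N$ has all diagonal entries at most $\lambda$.*

LEMMA 5. *Let $(a_v)_{v\in V}$ be independent. Suppose each $h_{uv}(a_u,a_v)$ has conditional mean zero given either argument. Then for $q\ge2$,*
$$\Big\|\sum_{u<v}h_{uv}\Big\|_q\le q\Big(\sum_{u<v}\|h_{uv}\|_\infty^2\Big)^{1/2}.$$

PROOF. Martingale differences satisfy $\|\sum_iD_i\|_q^2\le(q-1)\sum_i\|D_i\|_q^2$ [22]. Apply this to the differences $D_v=\sum_{u<v}h_{uv}$. Then apply it inside each $D_v$, exposing $a_v$ first. □

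## 4. ALGORITHMS

This section gives the two algorithms that our lower bounds match. Both use passes only to evaluate linear functions of $y$, so deletions cause no difficulty.

### 4.1 Stable parameters

---
**Algorithm 1** Estimation by degree counting.

**Require:** $\phi$, $p$, and $\eta>0$

1. For $t=0,\dots,p-1$, use one pass to count the degree of each node into each class of $c_t$, and compute $c_{t+1}$.
2. Take all templates that have the observed distribution of $c_p$. Return the midpoint of the infimum and supremum of $\phi$ over them.

---

LEMMA 6. *Fix $\phi$, $p$, and $\epsilon>\epsilon_p(\phi)$. For a suitable constant $\eta$, Algorithm 1 estimates $\phi$ within $\pm\epsilon$ using $p$ passes and $O(n\log n)$ bits.*

PROOF. Choose $\eta$ so that the supremum in Definition 3 is below $2\epsilon$. This gives the error bound. If $c_t$ has $k$ classes, then $c_{t+1}$ has at most $k(1+1/\eta)^k$. Hence each node needs a constant number of counters. □

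We make no claim about the running time of the last step.

### 4.2 Densest subgraph

Assume $y\neq0$. We first run the algorithm of [7] with parameter $1/2$. In $O(\log n)$ passes it finds $\rho_0$ with $\rho_0\le\rho^*\le3\rho_0$, and every node has remaining degree at most $3\rho_0$ when it is removed.

Order the nodes by removal time, breaking ties by index. Call the earlier endpoint of a pair its *tail* and the later one its *head*. Each node is then the tail of weight at most $3\rho_0$.

For $f\in\mathbb R^E$, define the *load*
$$\ell_v(f)=\sum_{\mathrm{tail}(e)=v}y_e(1-f_e)+\sum_{\mathrm{head}(e)=v}y_ef_e .$$
The dual of Charikar's linear program [9] states that $\rho^*=\min_{f\in[0,1]^E}\max_v\ell_v(f)$. For a guess $\tau\ge\rho_0$, put
$$\Phi(f)=\frac12\sum_v(\ell_v(f)-\tau)_+^2,\qquad \|h\|_y^2=\tau\sum_ey_eh_e^2+\sum_v\Big(\sum_{\mathrm{head}(e)=v}y_eh_e\Big)^2 .$$
The latter is a Euclidean norm on the coordinates in the support of $y$. Cauchy–Schwarz on the tail sums gives $\sum_v(\ell_v(f+h)-\ell_v(f))^2\le6\|h\|_y^2$. So $\Phi$ is convex and $6$-smooth in this norm, however large the degrees are.

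---
**Algorithm 2** Approximate maximum density.

**Require:** $1/n\le\epsilon\le1/2$

1. Compute $\rho_0$ and the node order.
2. In parallel for $\tau=(1+j\epsilon)\rho_0$, $0\le j\le\lceil5/\epsilon\rceil$, start from $f=0$ and run $O(\log n)$ epochs. Each epoch restarts accelerated projected gradient descent on $\Phi$ over $[0,1]^E$, in the norm $\|\cdot\|_y$, and takes $\lceil100/\epsilon\rceil$ steps.
3. Return the smallest final maximum load among the guesses.

---

LEMMA 7. *Suppose $\rho^*\le(1-\epsilon)\tau$. For each $f\in[0,1]^E$ there is $f'\in[0,1]^E$ with $\Phi(f')=0$ and $\|f'-f\|_y^2\le72\,\Phi(f)/\epsilon^2$.*

PROOF. Let $f^*$ minimize the maximum load. Let $a_{uv}\ge0$ be the load moved from $u$ to $v$ when $f$ is replaced by $f^*$. Write $\mathrm{out}_v$ and $\mathrm{in}_v$ for the totals at $v$, and put $b_v=\ell_v(f)-\tau$. Then
$$\mathrm{in}_v\le\tau,\qquad \mathrm{out}_v\le\tau+b_v,\qquad \mathrm{out}_v-\mathrm{in}_v\ge b_v+\epsilon\tau .$$

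For $\theta\in[0,1]^V$, consider moving only $\theta_ua_{uv}$ from $u$ to $v$. The choice $\theta=\mathbf 1$ leaves all loads at most $\tau$. Among all choices that do so, take one minimizing $\sum_v\theta_v$, and call the result $f'$.

If $\theta_v>0$, the new load of $v$ is exactly $\tau$, since otherwise $\theta_v$ could be decreased. Multiplying these equations by $\theta_v$ and summing gives
$$\sum_v\theta_v^2\mathrm{out}_v=\sum_v\theta_vb_v+\sum_{u,v}\theta_u\theta_va_{uv}\le\sum_v\theta_vb_v+\frac12\sum_v\theta_v^2(\mathrm{out}_v+\mathrm{in}_v).$$
It follows that
$$\frac{\epsilon\tau}2\|\theta\|_2^2\le\sum_vb_v(\theta_v-\theta_v^2/2)\le\|\theta\|_2\|b_+\|_2 .$$
With $L=\|b_+\|_2/\epsilon$, this says $\tau\|\theta\|_2\le2L$. Consequently
$$\tau\sum_v\theta_v^2\mathrm{out}_v\le6L^2,\qquad\sum_v(\theta_v\mathrm{out}_v)^2\le9L^2,\qquad\sum_v\Big(\sum_u\theta_ua_{uv}\Big)^2\le6L^2 .$$
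The third bound follows from the first by Cauchy–Schwarz and $\mathrm{in}_v\le\tau$.

The first term of $\|f'-f\|_y^2$ is at most the first of these sums. The head sum at $v$ is at most $\theta_v\mathrm{out}_v+\sum_u\theta_ua_{uv}$ in absolute value. Thus $\|f'-f\|_y^2\le(6+18+12)L^2=72\,\Phi(f)/\epsilon^2$. □

THEOREM 8. *Fix $\delta>0$. For $1/n\le\epsilon\le1/2$, Algorithm 2 deterministically computes a $(1+O(\epsilon))$-approximation of $\rho^*$ in $O(\epsilon^{-1}\log n)$ passes and $O(n^{1+\delta}\epsilon^{-2}\log^2n)$ bits.*

PROOF. Consider a gradient step from a momentum point $g\in[-1,2]^E$, and let $x_v=(\ell_v(g)-\tau)_+$. For a pair $e$ with tail $u$ and head $v$, the optimality conditions give the new value
$$f_e(\mu_v)=\mathrm{clip}_{[0,1]}\Big(g_e-\frac{x_v-x_u+6\mu_v}{6\tau}\Big),$$
where $\mu_v$ is the root of
$$\psi_v(\mu)=\mu-\sum_{\mathrm{head}(e)=v}y_e(f_e(\mu)-g_e).$$
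The function $\psi_v$ has slope at least $1$, and its root lies in $[-2nW,2nW]$.

We store $x$ and $\mu$ for every step, which lets us recompute any coordinate of any iterate. With coefficients rounded to $O(\log n)$ bits, one pass finds $x$ to any prescribed inverse polynomial accuracy. One pass also evaluates every $\psi_v$ at $n^\delta$ points to this accuracy. Either one of these values is nearly zero, or all their signs are correct and the search interval shrinks by a factor $\Omega(n^\delta)$. So $O(1/\delta)$ passes perform a step with inverse polynomial error.

We use the guarantee for inexact accelerated steps in [23, Proposition 2]. For a $6$-smooth convex function, $k$ steps from $f$ leave an optimality gap of at most $12(\|f-f'\|_y+\zeta)^2/(k+1)^2$, for any minimizer $f'$. Here $\zeta=O(k^2\sqrt{\zeta_0})$ when each step minimizes its objective within $\zeta_0$.

Some guess satisfies $\rho^*/(1-\epsilon)\le\tau\le(1+3\epsilon)\rho^*$. For this guess, Lemma 7 shows that each epoch halves $\Phi$, up to an inverse polynomial error. After $O(\log n)$ epochs, all loads are at most $(1+\epsilon)\tau$. For every guess, the maximum load is at least $\rho^*$. A last pass measures the loads, rounding upward. □

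## 5. LOWER BOUNDS

We first turn an algorithm into a game with linear constraints (Section 5.1). We then win this game by revealing one round of colors per pass (Section 5.2). Finally we construct templates for the densest subgraph problem (Section 5.3).

### 5.1 From passes to linear constraints

Call a matrix $M$ with columns indexed by $E$ *reduced* if its entries lie in $\{0,\pm1\}$ and its columns in some set $B$ form an identity matrix.

For each $e\notin B$, such a matrix has a unique kernel vector $g_e\in\{0,\pm1\}^E$ that is supported on $B\cup\{e\}$ and equals $1$ at $e$. Every kernel vector $v$ equals $\sum_{e\notin B}v_eg_e$. Rounding these coefficients shows that each real kernel vector is within $m/2$ of an integer kernel vector in every coordinate.

LEMMA 9. *There is an integer $k\ge W$, polynomial in $n$, with the following property. Let $\kappa\ge1$, let $Q$ be a positive integer, and let $T=4k(Q+1)$. Let $X_1,\dots,X_T$ be independent and uniform on sets $A_1,\dots,A_T\subseteq\{0,1\}^E$. Suppose that for some $z\in\mathbb Z^E$,*
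$$\prod_j|A_j|\ge2^{(m-\kappa)T}\qquad\text{and}\qquad\Pr\Big[\sum_jX_j=z\Big]\ge2^{-Q}.$$
*Then there is a reduced matrix $M$ with at most $44\kappa$ rows such that $z+v\in A_1+\dots+A_T$ for every integer vector $v\in\ker M$ with $\|v\|_\infty\le W$.*

PROOF. Choose $k$ so that $\xi=\sqrt{m\ln(k+1)/k}$ is at most $1/(128m^2W)$. Call $m-\log_2|A_j|$ the *deficiency* of $j$. Split the indices into $2Q+2$ groups of size $2k$. At least $Q+1$ groups have average deficiency at most $2\kappa$. Fix such a group and split it into two halves, with sums $S'$ and $S''$.

*Shifts that barely change a sum.* At least $k/2$ indices in the first half have deficiency at most $8\kappa$. By independence,
$$\sum_jI(X_j;S')\le H(S')\le m\ln(k+1).$$
So one of these indices has $I(X_j;S')\le2\xi^2$.

By the inequalities of Pinsker and Markov, for at least half of the $x\in A_j$, conditioning on $X_j=x$ changes the law of $S'$ by at most $2\xi$ in total variation. Let $A'$ be the set of these $x$, so that $|A'|\ge2^{m-8\kappa-1}$.

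The conditional laws are translates of the law of $S'-X_j$. Comparing two of them, and adding $X_j$ back, gives
$$d_{TV}(S'+g,S')\le4\xi\qquad\text{for all }g\in A'-A'. \tag{5.1}$$
Define $A''$ from the second half in the same way.

*The matrix.* Let $G=(A'-A')\cap(A''-A'')$. Let $B\subseteq E$ be a maximal set that contains the support of no nonzero element of $G$. For each $e\notin B$, maximality and $G=-G$ give a vector $g_e\in G$ that is supported on $B\cup\{e\}$ and equals $1$ at $e$. These vectors span the kernel of a reduced matrix $M$ with $|B|$ rows.

To bound $|B|$, fix the coordinates outside $B$ in the most popular way, separately in $A'$ and in $A''$. This leaves two sets of size at least $2^{|B|-8\kappa-1}$. Their pairwise sums are distinct by the choice of $B$, and they take at most $3^{|B|}$ values. Thus $|B|\log_2(4/3)\le16\kappa+2$, which gives $|B|\le44\kappa$.

*All shifts at once.* Let $u=\sum_{e\notin B}u_eg_e$, with independent uniform integer coefficients in $[-2mW,2mW]$. Let $\Sigma'$ and $\Sigma''$ be the supports of $S'$ and $S''$. By (5.1) and the triangle inequality,
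$$\Pr[S'+u\notin\Sigma']\le4\xi\cdot2m^2W\le1/16,$$
and likewise for $S''$.

Call the group *flexible* if its realized sums satisfy both $\Pr_u[S'+u\notin\Sigma']\le1/4$ and $\Pr_u[S''+u\notin\Sigma'']\le1/4$. By Markov's inequality, this has probability at least $1/2$.

For $v$ as in the statement, the laws of $v-u$ and $u$ are within $1/4$ in total variation. In a flexible group, some $u$ therefore has both $S'+u\in\Sigma'$ and $S''+v-u\in\Sigma''$. So the sum of a flexible group can be changed by any such $v$.

The groups are independent, so the probability that none is flexible is at most $2^{-Q-1}$. Hence some outcome has total $z$ and a flexible group. Take the matrix of that group. □

LEMMA 10. *Every deterministic algorithm with $p\le n$ passes and $s$ bits yields a deterministic strategy in the following game.*

- *In round $t=1,\dots,p$, the strategy announces a reduced matrix $M_t$ with at most $88ps$ rows. It then receives a graph $y_t$. For $t\ge2$, this graph must satisfy $M_{t-1}y_t=M_{t-1}y_{t-1}$.*
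- *After round $p$, the strategy announces an output. For every graph $y_{p+1}$ with $M_py_{p+1}=M_py_p$, the algorithm gives this output on some stream whose final graph is $y_{p+1}$.*

Note that $M_t$ depends only on $y_1,\dots,y_{t-1}$.

PROOF. Choose $Q$ polynomial in $n$ so that $T=4k(Q+1)$ satisfies $Q\ge p+m\log_2(T+1)$. Put $z=(T/2)\mathbf 1$.

The stream consists of *zones* $Z_p,Z_{p-1},\dots,Z_1$, in this order, followed by a suffix. Each zone has $T$ blocks, and each block inserts a subset of $E$ in a fixed order. The blocks of $Z_t$ will sum to $z+y_{t+1}-y_t$. The suffix deletes $pz-y_1$, which is nonnegative.

The final graph is then $y_{p+1}$. All insertions precede all deletions, so no multiplicity becomes negative. The length is polynomial in $n$.

For each zone we maintain a product set $R=A_1\times\dots\times A_T$ of candidate contents, initially $(\{0,1\}^E)^T$. Let $R^z$ be the set of its elements with sum $z$. Initially $|R^z|/|R|\ge(T+1)^{-m}$.

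Suppose we know the state in which some pass enters the zone. The states after the $T$ blocks then partition $R$ into at most $2^{sT}$ product sets. The parts in which the fraction of elements with sum $z$ is below $|R^z|/(2|R|)$ contain less than half of $R^z$. Among the other parts, keep the one that contains the most of $R^z$. Call this *refining* the zone for that pass. After at most $p$ refinements,
$$|R^z|/|R|\ge2^{-Q},\qquad|R|\ge|R^z|\ge2^{mT-Q-psT}\ge2^{(m-2ps)T}.$$
So Lemma 9 applies with $\kappa=2ps$.

At the start of round $t$ we know the initial state of pass $t$. Refine $Z_p,\dots,Z_t$ for this pass, in stream order. The zone $Z_t$ will not be refined again, and we announce the matrix $M_t$ that Lemma 9 gives for it.

We now receive $y_t$. If $t=1$, this fixes the suffix. Otherwise, Lemma 9 lets us fix the contents of $Z_{t-1}$, within its product set, to have sum $z+y_t-y_{t-1}$. The state in which pass $t$ leaves $Z_t$ is known, and everything after $Z_t$ is now fixed. This determines the final state of pass $t$.

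After round $p$ the output is determined. Any admissible $y_{p+1}$ is realized by applying Lemma 9 to $Z_p$. □

### 5.2 Equivalent templates

The matrix $M_t$ is chosen before $y_t$ is seen. If each $y_t$ depends only on the colors of round $t$, then $M_t$ depends only on those of round $t-1$. Passing from round $t$ to round $t+1$ preserves, up to rounding, all degrees into those older classes. We show that such a change is nearly in the kernel of $M_t$.

THEOREM 11. *There is an absolute constant $C_1\ge1$ such that the following holds. Let $0<\gamma\le1/4$ and $0\le\eta\le\gamma/(12(p+1))$. Let $H^j=(I^j,\pi^j,K^j)$, $j=0,1$, be $(p,\eta)$-equivalent templates with at most $n$ types each. Then every deterministic $p$-pass algorithm with $s$ bits gives the same output on two dynamic multigraph streams whose final graphs $y^0,y^1$ are as follows. For each $j$, the nodes $v$ can be assigned types $a_v^j\in I^j$ so that*

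*(i) each type $a$ is used $\pi^j_an\pm\sqrt{n\ln n}$ times;*

*(ii) $|y^j_{uv}/W-K^j(a_u^j,a_v^j)|\le2\gamma$ for all but $C_1p^4s\log^2n/\gamma^2$ pairs.*

PROOF. Independently for each node $v$, draw $(a_v^0,a_v^1)$ with marginals $\pi^0,\pi^1$ and with equal colors $c_p$. This defines a color $c_t(v)$ for every $t\le p$. By Hoeffding's inequality, (i) fails with probability at most $4/n$.

If $p/\gamma>n$, then (ii) is vacuous and we use the empty stream twice. So assume $p/\gamma\le n$, and put
$$\beta=\frac{\gamma}{p+1}\ge\frac1{2n},\qquad\lambda=\Big(\frac{\beta}{56\ln n}\Big)^2 .$$

*Targets.* For $t\le p$, let $K_t(u,v)$ be the $\pi^0$-weighted average of $K^0$ over the product of the classes $c_t(u)$ and $c_t(v)$. Let $K_{p+1}(u,v)=K^j(a^j_u,a^j_v)$. Only this last target depends on $j$, and we perform the last step once for each $j$. Put
$$x_t=\gamma+(1-2\gamma)K_t\in[\gamma,1-\gamma]^E .$$

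We play the game of Lemma 10, maintaining exceptional sets $F_t\subseteq E$ and three invariants.

(a) Every coordinate of $y_t/W$ is within $t\beta$ of the interval $[\gamma,1-\gamma]$.

(b) Outside $F_t$, every coordinate of $y_t/W$ is within $t\beta$ of that of $x_t$.

(c) For $t\le p$, the vector $y_t$ is a function of the colors $(c_t(v))_v$, and $F_t$ is a function of $(c_{t-1}(v))_v$.

Since $t\beta\le\gamma$, invariant (a) makes the integer vector $y_t$ a graph. To start, let $y_1$ be $Wx_1$ rounded to integers, and let $F_1=\emptyset$.

*The desired change has small conditional means.* To construct $y_{t+1}$, condition on $(c_{t-1}(v))_v$. This fixes $M_t$ and $F_t$, and the types of different nodes remain independent. Write $a_v=a_v^0$ if $t<p$, and $a_v=a_v^j$ if $t=p$. Let $\Delta=x_{t+1}-x_t$.

Fix $u\ne v$ and the type $a_u$, and let $C=c_{t-1}(v)$. The color $c_t(u)$ records a rounded value $h$ for the class $C$. Every type of that color, in either template, has average weight into $C$ in $[h,h+\eta]$.

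Both $\mathbb E[K_t(u,v)\mid a_u]$ and $\mathbb E[K_{t+1}(u,v)\mid a_u]$ are averages of such numbers. Hence $|\mathbb E[\Delta_{uv}\mid a_u]|\le\eta$. Define
$$\Delta'_{uv}=\Delta_{uv}-\mathbb E[\Delta_{uv}\mid a_u]-\mathbb E[\Delta_{uv}\mid a_v]+\mathbb E\Delta_{uv}.$$
Then $\Delta'_{uv}$ has mean zero given either type. Moreover $|\Delta'_{uv}-\Delta_{uv}|\le3\eta\le\beta/4$ and $|\Delta'_{uv}|\le1$.

*Moving into the kernel.* Restrict to the coordinates outside $F_t$, and apply Lemma 4 to the corresponding rows of $M_t^{\mathsf T}$. We obtain $\Omega=\mathrm{diag}(\omega_e)$ and a projector $P$, both fixed by the conditioning. Let $F_{t+1}=F_t\cup\{e:\omega_e\ne1\}$. Define
$$w=\Omega(\Delta'-P\Delta'),$$
extended by zero on $F_t$. The vector $\Delta'-P\Delta'$ is orthogonal to the columns of $\Omega M_t^{\mathsf T}$, so $M_tw=0$.

For each $e$ we have $\sum_fP_{ef}^2=P_{ee}\le\lambda$. Lemma 5 therefore gives $\|(P\Delta')_e\|_q\le q\sqrt\lambda$. Taking $q=5\ln n$ and using Markov's inequality,
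$$\Pr\big[|(P\Delta')_e|>\beta/4\big]\le(5/14)^{q}\le n^{-5}.$$
If one of these events occurs, we abandon the construction. Otherwise $|w_e-\omega_e\Delta_e|\le\beta/2$ for all $e\notin F_t$.

Round $Ww$ to an integer kernel vector of $M_t$, and add it to $y_t$ to obtain $y_{t+1}$. After division by $W$, the rounding changes each coordinate by at most $m/(2W)\le\beta/2$.

For $e\notin F_t$, the value $y_{t+1,e}/W$ is thus within $(t+1)\beta$ of
$$(1-\omega_e)x_{t,e}+\omega_ex_{t+1,e}.$$
On $F_t$, only the rounding error is added. This proves (a) and (b) for $t+1$. Making all choices by fixed rules gives (c).

*Conclusion.* There are $p+1$ steps, counting the last one twice. The total failure probability is at most $4/n+(p+1)mn^{-5}<1$. Fix a successful outcome.

The graphs $y_1,\dots,y_p$ do not depend on $j$. By Lemma 10, the two versions of $y_{p+1}$ receive the same output. Outside $F_{p+1}$, the vector $y_{p+1}/W$ is within $\gamma$ of $x_{p+1}$, and hence within $2\gamma$ of $K_{p+1}$. Finally, $|F_{p+1}|\le p\cdot88ps/\lambda$, which gives (ii). □

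THEOREM 12. *Fix a stable parameter $\phi$, an integer $p\ge1$, and $\epsilon\ge0$. Consider deterministic $p$-pass algorithms that estimate $\phi$ within $\pm\epsilon$ on dynamic multigraph streams. If $\epsilon>\epsilon_p(\phi)$, then $O(n\log n)$ bits suffice. If $\epsilon<\epsilon_p(\phi)$, then $\Omega(n^2/\log^2n)$ bits are necessary.*

PROOF. The upper bound is Lemma 6. For the lower bound, choose $\zeta>0$ with $\epsilon+\zeta<\epsilon_p(\phi)$. Choose $\gamma\le1/4$ so that edit distance at most $3\gamma$ changes $\phi$ by at most $\zeta$, and put $\eta=\gamma/(12(p+1))$. By Definition 3, there are $(p,\eta)$-equivalent templates $H^0,H^1$, independent of $n$, whose values differ by more than $2\epsilon+2\zeta$.

Suppose $s\le\gamma^3n^2/(4C_1p^4\log^2n)$. Theorem 11 then has at most $\gamma n^2/4$ exceptional pairs. So $y^j$ is within edit distance $2\gamma+\gamma/2+o(1)\le3\gamma$ of $H^j$. Hence $|\phi(y^0)-\phi(y^1)|>2\epsilon$, and the common output is wrong for one of them. □

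Some templates are never separated by color refinement. For these, even many passes help little.

COROLLARY 13. *Each of the following tasks requires $p^4s=\Omega(n^2/\log^2n)$ for deterministic algorithms on dynamic multigraph streams:*

- *approximating all cuts within a fixed constant factor;*
- *approximating the maximum cut value within a fixed factor below $2$;*
- *estimating the homomorphism density of a fixed graph containing a cycle, within a small enough additive constant.*

PROOF. Consider three templates on two equally likely types: $K\equiv1/2$, the identity matrix, and its complement. Every type has average weight $1/2$, so all three are $(p,0)$-equivalent for every $p$.

The second has an empty balanced cut, whereas balanced cuts of the first have constant normalized weight. The maximum cut of the third is twice that of the first. A graph with $v$ nodes, $e$ edges, and $c$ components has density $2^{-e}$ in the first and $2^{c-v}$ in the second, and these differ when it has a cycle. In each case, apply Theorem 11 with a small constant $\gamma$. □

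### 5.3 Densest subgraph and maximum flow

We use a path of slowly shrinking layers. Color refinement discovers one layer per round, so it cannot see whether a regular component is hidden among the remaining nodes.

THEOREM 14. *Let $0<\epsilon\le1/2$. A deterministic $p$-pass $(1+\epsilon)$-approximation of $\rho^*$ on dynamic multigraph streams requires*
$$s=\Omega\left(\frac{\epsilon^4\,n^2}{p^8\,\exp(32\epsilon p)\,\log^2n}\right).$$

PROOF. Put $r=1+8\epsilon$ and $D=r^{-p}/(36(p+2))$. Give the types the following masses.

| | type $i$, $0\le i<p$ | type $p$ | last type |
|---|---|---|---|
| $H^0$ | $r^{-i}$ | $r^{-p}$ | $p+1$, of mass $r^{-p}/(1+r)$ |
| $H^1$ | $r^{-i}$ | $r^{1-p}/(1+r)$ | $*$, of mass $2r^{-p}/(1+r)$ |

The two totals are equal and at most $p+2$. Normalize the masses to obtain $\pi^0$ and $\pi^1$.

In each template, set $K(i,i+1)=D/\pi_{i+1}$ for consecutive numbered types. In $H^1$, also set $K(*,*)=(1+r)D/\pi_*$. Up to symmetry, all other entries are zero. Since $r\le5$, every entry is at most $1$.

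Call $\pi_bK(a,b)$ the degree of $a$ into $b$. In both templates, a type $i<p$ has degree $D$ into $i+1$ and, if $i>0$, degree $rD$ into $i-1$. Every type other than $0$ has total degree $(1+r)D$.

Let the *$t$-label* of type $i$ be $\min(i,t)$, and let that of $*$ be $t$. For $t\le p$, these labels have the same distribution in both templates. For $t<p$, the $(t+1)$-label of a type determines its degree into every $t$-label class, by the same rule in both templates. By induction, $c_t$ is the same function of the $t$-label in both. The templates are therefore $(p,0)$-equivalent.

Put $\gamma=\epsilon D/3$, and suppose that
$$s\le\frac{\gamma^4n^2}{C_1p^4\log^2n}. \tag{5.2}$$
Since $s\ge1$, this implies $p+2\le n$ and $\sqrt{n\ln n}\le\gamma n$. Apply Theorem 11, which now has at most $\gamma^2n^2$ exceptional pairs. For any set $S$, replacing $y^j/W$ by the template weights changes its density by at most
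$$\gamma|S|+\frac{\min(\gamma^2n^2,|S|^2)}{|S|}\le2\gamma n .$$

For $H^0$, charge each template weight to the endpoint of smaller type. Each node is charged at most $Dn+\gamma n$. Therefore
$$\rho^*(y^0)/W\le Dn+3\gamma n=(1+\epsilon)Dn .$$
For $H^1$, the nodes of type $*$ have template density at least $(1+r)Dn/2-\gamma n$. Therefore
$$\rho^*(y^1)/W\ge(1+4\epsilon)Dn-3\gamma n=(1+3\epsilon)Dn .$$

Since $1+3\epsilon>(1+\epsilon)^2$, no output is correct for both graphs. So (5.2) is false. Substituting $\gamma$ and using $r^{4p}\le\exp(32\epsilon p)$ completes the proof. □

COROLLARY 15. *The following hold for deterministic algorithms on dynamic multigraph streams.*

*(i) Computing $\rho^*$ exactly requires $s=\Omega(n^2/(p^{12}\log^2n))$.*

*(ii) The same bound holds for the maximum flow value in undirected networks with integer capacities $O(n^4)$, on streams of polynomial length.*

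*(iii) Fix $0<\delta<1$. If $s\le n^{2-\delta}$ and $n^{-\delta/24}\le\epsilon\le1/2$, then a $(1+\epsilon)$-approximation of $\rho^*$ requires more than $\delta\ln n/(100\epsilon)$ passes.*

PROOF. For (i), take $\epsilon=1/(2p)$ in Theorem 14.

For (ii), the same proof shows that the bound in (i) holds for deciding whether $\rho^*>\tau$, where $\tau=\lceil(1+\epsilon)DnW\rceil$. Following Goldberg [14], join each node $v$ to a source with capacity $\deg(v)$ and to a sink with capacity $2\tau$. Each update of $y$ becomes three updates of this network.

The cut that has $S$ on the source side has capacity $2y(V)-2(y(S)-\tau|S|)$. So the maximum flow is below $2y(V)$ exactly when $\rho^*>\tau$. Maintaining $y(V)$ costs $O(\log n)$ bits.

For (iii), suppose $p\le\delta\ln n/(100\epsilon)$. Theorem 14 gives $s=\Omega(n^{2-0.82\delta}/\log^{10}n)$, which exceeds $n^{2-\delta}$. □

Take $\delta=1/2$ in (iii), and $\delta=1/4$ in Theorem 8 with $\epsilon$ scaled down by a constant. This gives the $\Theta(\epsilon^{-1}\log n)$ bound stated in Section 1.2.

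Part (ii) also has a consequence outside streaming. A deterministic algorithm that asks $q$ cut queries in each of $p$ rounds can be simulated with $O(pq\log n)$ bits. Hence computing the maximum flow value deterministically, with polynomial capacities and $n^{2-\delta}$ cut queries per round, takes $n^{\Omega(\delta)}$ rounds.

## 6. CONCLUSIONS

For deterministic additive estimation of stable parameters in dynamic multigraph streams, a constant number of passes with $o(n^2/\log^2n)$ bits achieves the same error threshold as that many rounds of degree counting. The same argument shows that, in this model, exact densest subgraph and maximum flow need polynomially many passes when the memory is $n^{2-\Omega(1)}$.

Three questions remain. Our rounding step uses large multiplicities, and we do not know whether Theorem 11 holds for simple graphs. The exponent $1/12$ is unlikely to be tight. Finally, our method gives no polynomial pass lower bound for randomized exact algorithms.

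## 7. REFERENCES

[1] K. J. Ahn, S. Guha, and A. McGregor. Analyzing graph structure via linear measurements. In *SODA*, 2012.

[2] Y. Ai, W. Hu, Y. Li, and D. P. Woodruff. New characterizations in turnstile streams with applications. In *CCC*, 2016.

[3] S. Assadi, D. Chakrabarty, and S. Khanna. Graph connectivity and single element recovery via linear and OR queries. In *ESA*, 2021.

[4] S. Assadi, Y. Chen, and S. Khanna. Polynomial pass lower bounds for graph streaming algorithms. In *STOC*, 2019.

[5] S. Assadi, P. Ghosh, B. Loff, P. Mittal, and S. Mukhopadhyay. Polynomial pass semi-streaming lower bounds for k-cores and degeneracy. In *CCC*, 2024.

[6] B. Bahmani, A. Goel, and K. Munagala. Efficient primal-dual graph algorithms for MapReduce. In *WAW*, 2014.

[7] B. Bahmani, R. Kumar, and S. Vassilvitskii. Densest subgraph in streaming and MapReduce. *PVLDB*, 5(5), 2012.

[8] D. Boob, S. Sawlani, and D. Wang. Faster width-dependent algorithm for mixed packing and covering LPs. In *NeurIPS*, 2019.

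[9] M. Charikar. Greedy approximation algorithms for finding dense components in a graph. In *APPROX*, 2000.

[10] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *ITCS*, 2015. arXiv:1408.5099.

[11] H. Dell, M. Grohe, and G. Rattan. Lovász meets Weisfeiler and Leman. In *ICALP*, 2018.

[12] H. Esfandiari, M. Hajiaghayi, and D. P. Woodruff. Applications of uniform sampling: Densest subgraph and beyond. In *SPAA*, 2016.

[13] S. Ganguly. Lower bounds on frequency estimation of data streams. In *CSR*, 2008.

[14] A. V. Goldberg. Finding a maximum density subgraph. Technical Report UCB/CSD-84-171, UC Berkeley, 1984.

[15] V. Guruswami and K. Onak. Superlinear lower bounds for multipass graph processing. In *CCC*, 2013.

[16] E. Harb, K. Quanrud, and C. Chekuri. Faster and scalable algorithms for densest subgraph and decomposition. In *NeurIPS*, 2022.

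[17] K. Hosseini, S. Lovett, and G. Yaroslavtsev. Optimality of linear sketching under modular updates. In *CCC*, 2019.

[18] V. A. Kaimanovich and A. M. Vershik. Random walks on discrete groups: Boundary and entropy. *Ann. Probab.*, 11(3), 1983.

[19] J. Kallaugher and E. Price. Separations and equivalences between turnstile streaming and linear sketching. In *STOC*, 2020.

[20] Y. Li, H. L. Nguyen, and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. In *STOC*, 2014.

[21] A. McGregor, D. Tench, S. Vorotnikova, and H. T. Vu. Densest subgraph in dynamic graph streams. In *MFCS*, 2015.

[22] E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.*, 22, 2009.

[23] M. Schmidt, N. Le Roux, and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. In *NIPS*, 2011. arXiv:1109.2415.
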